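\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}

\title{Sample size for reaching the information projection of an exponential
family on a finite set: Lower bounds and a valid criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exponential family of dimension $p$ on a finite set is fitted to a sample
from an arbitrary distribution. The sample size needed to approach the
information projection of that distribution is studied, with closeness measured
by the Bayes error rate or, equivalently, by total variation. For the fully
connected Ising model, and for the full binary interaction model of any fixed
order $k\ge2$, the minimax sample size at fixed accuracy is
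$\exp\{\Theta(p\log p)\}$. This is far more than is needed to learn the true
distribution itself. For a fixed hierarchical log-linear model with $r$ levels
per variable and a fixed total variation error below $1/4$, the minimax sample
size is of order $p$ if the model is decomposable, and at least $\exp(cr^2)$
otherwise. The lower bounds hold for all estimators. The first-order $p-n$
criterion can accept an Ising fit that is far from the projection, even though
the maximum likelihood estimator exists. A replacement criterion is given that
is valid for every exponential family on a finite set, every true distribution
and every sample size. At each true distribution its sample size is optimal, up
to a polynomial factor and a constant change in the accuracy.
\end{abstract}
\noindent MSC(2020) \textit{Subject Classification}: Primary 62C20; Secondary
62H17, 62B10

\section{Introduction}

A parametric model seldom contains the distribution that produced the data. The
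maximum likelihood estimator (MLE) then approaches the information projection,
the member of the model with the smallest Kullback--Leibler divergence from the
truth. In an exponential family this is the distribution of maximum entropy with
the true moments. It is the object of interest when one asks, for example, how
much of a population is explained by its pairwise associations.

Sheena \cite{Sheena} proposed to study the distance between the MLE and the
projection separately from the error of the model. He expanded the risk for a
fixed model and a fixed truth, and converted the expansion into a statement on
the Bayes error rate. The result is the ``$p-n$ criterion.'' In its simplest
form it declares $n$ observations sufficient for $p$ parameters, at Bayes error
rate $1/2-\alpha$, if $p/n\le16\alpha^2$. As he points out, it does not tell
whether $n$ is large enough for the expansion to apply. Three questions remain:
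\begin{enumerate}
\item how many observations bring the MLE close to the projection, whatever the
true distribution;
\item whether another estimator can do with far fewer;
\item whether the sample itself can show that it is large enough.
\end{enumerate}

This paper treats these questions on finite sample spaces. Up to a polynomial
factor, all three are governed by the amount of probability that must be moved
to displace the projection. The main result is that this amount can be extremely
small in the most familiar models. For the Ising model on $d$ spins,
$\exp\{\Theta(d^2\log d)\}$ observations are necessary and sufficient. In
comparison, $O(d^2)$ suffice when the model is correct \cite{DMR}, and $O(2^d)$
suffice to learn an arbitrary distribution on the same space.

The results of Portnoy \cite{Portnoy} and Barron and Sheu \cite{BS} for growing
dimension require moment or boundedness conditions, and the guarantees of
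Dud\'ik, Phillips and Schapire \cite{DPS} depend on the norm of the parameter.
Sheena \cite{Sheena26} has recently studied the estimation risk of a
misspecified normal model. The closest earlier work is that of Straszak and
Vishnoi \cite{SV}. They proved that the maximum entropy distribution is stable
in total variation when the facets of the moment polytope have polynomially
bounded coefficients, and showed that, for some other polytopes, even
approximately optimal parameters must be exponentially large. Large parameters
alone do not make a distribution hard to estimate, as \cite{DMR} shows. The
lower bounds below concern the distribution. They also hold with unlimited
computation, unlike the hardness result of \cite{BGS}.

Several ideas are borrowed. The use of a modulus of continuity follows Donoho
and Liu \cite{DL}. Lemma \ref{half} is related to the half-space arguments of
\cite{ZJS}, and sensitivity to a small part of the data is used as a diagnostic
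in \cite{BGM}. The binary construction chains the ill-conditioned matrices of
Alon and Vu \cite{AV}; weights of the resulting size are known for polynomial
threshold functions \cite{Pod}. Nearly touching lattice polytopes are studied in
\cite{DOPP}, whereas here both polytopes must be faces of a prescribed moment
polytope. The construction for tables is in the spirit of the universality
theorem of De Loera and Onn \cite{DO} and of Newman's small complexes with large
torsion \cite{Newman}.

\subsection{Framework}

Let $\X$ be a set of $N\ge2$ points, and let $V$ be a space of functions on $\X$
with basis $1,\xi_1,\dots,\xi_p$. The reference measure $\mu$ is scaled so that
$\min_x\mu(x)=1$. The model is
\[
\M=\Bigl\{\mu e^{f}\ \Big|\ f\in V,\ \sum_x\mu(x)e^{f(x)}=1\Bigr\},
\]
and $\bar\M$ is its closure. Distributions are identified with probability
vectors. Put
\[
H(q)=-\sum_x q(x)\log\frac{q(x)}{\mu(x)},\qquad L=\log\sum_x\mu(x).
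\]
The function $H$ is concave and $0\le H\le L$. For the counting measure,
$L=\log N$. The \emph{fiber} of a distribution $g$ is the set
\[
\F(g)=\{q\mid q\text{ is a distribution and }E_qf=E_gf\text{ for all }f\in V\}.
\]
A \emph{face} is the zero set of a nonnegative member of $V$. The following
facts are standard \cite{BN,CS}; $D$ denotes the Kullback--Leibler divergence.

The fiber contains exactly one member $g_*$ of $\bar\M$, the \emph{information
projection}. It minimizes $D[g\,|\,\cdot\,]$ on $\bar\M$, depends continuously
on $g$, and satisfies
\begin{equation}\label{pyth}
D[q\,|\,g_*]=H(g_*)-H(q),\qquad q\in\F(g).
\end{equation}
In particular, it maximizes $H$ on the fiber. Its support is a face, and it
belongs to $\M$ if that face is $\X$. If $g$ is supported on a face, so is every
member of $\F(g)$; hence $g_*$ may be computed in the model restricted to the
face. A face of the restricted model is again a face.

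Let $g_n$ be the empirical distribution of $n$ independent observations from
$g$. The MLE, extended to $\bar\M$, is $\hat g=(g_n)_*$. Write
$\|g-h\|=\frac12\sum_x|g(x)-h(x)|$. The Bayes error rate is
\[
Er[g\,|\,h]=\tfrac12\sum_x\min\{g(x),h(x)\}=\tfrac12\bigl(1-\|g-h\|\bigr),
\]
so that $Er\ge1/2-\alpha$ means $\|g-h\|\le2\alpha$. Define
\[
n(\M,\alpha)=\min\Bigl\{n\ \Big|\ \sup_g E_g\|\tilde g-g_*\|\le2\alpha
\text{ for some estimator }\tilde g\Bigr\}.
\]
The estimator may return any distribution on $\X$. By continuity, nothing
changes if $g$ is restricted to strictly positive distributions.

Section \ref{risk} bounds the estimation risk, first in general and then for
binary models and contingency tables. Section \ref{crit} treats criteria for
the sample size, and Section \ref{comp} draws two consequences for the
comparison of models. The longer proofs are in the Appendix.

\section{Estimation Risk for General Case and Log-linear Models}\label{risk}

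\subsection{Estimation Risk for General Case}

Define the sensitivity of the projection at $g$ by
\[
\omega(g,t)=\max\{\|h_*-g_*\|\mid\|h-g\|\le t\}.
\]
Sampling errors have order $n^{-1/2}$. Nevertheless, the relevant value of $t$
turns out to be about $1/n$.

\begin{theo}\label{general}
Let $\M$ be an exponential family on a finite set and $g$ any distribution on
that set.

\noindent{\upshape(a)} For $\varepsilon,\beta\in(0,1)$, put
\begin{equation}\label{tn}
t_n=\frac{128L\{(p+1)\log(2n+1)+\log(8/\beta)\}}{\varepsilon^2n}.
\end{equation}
With probability at least $1-\beta$, both of the following hold:
\begin{align}
\|\hat g-g_*\|&\le\min\{\omega(g,t_n),\,\omega(g_n,t_n)\}+\varepsilon,
\label{up1}\\
\omega(g_n,t_n)&\le2\omega(g,3t_n)+2\varepsilon.\label{up2}
\end{align}
{\upshape(b)} For every estimator $\tilde g$ and every $0<t<1/n$,
\[
\sup_{\|h-g\|\le t}E_h\|\tilde g-h_*\|\ge\tfrac12(1-nt)\,\omega(g,t).
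\]
\end{theo}
\begin{proof}
See Section \ref{pf1}.
\end{proof}

\noindent-- \textit{Example: A statistic with a large value} --

Let $\X=\{0,1,K\}$, with the counting measure and $\xi_1(x)=x$. Take
$g=(0.9,0.1,0)$ and $h=(0.9-0.4/K,\,0.1,\,0.4/K)$. As $K\to\infty$, we have
$g_*\to g$ and $h_*\to(0.5,0.5,0)$. Thus one parameter can require a sample of
order $K$. Here the cause is visible in the statistic. The next two subsections
show that standard models, whose statistics take only the values $0$ and $1$,
hide the same effect.

\medskip
Both use the following device. Two distributions $g^+,g^-\in\bar\M$ form a
\emph{$\tau$-pair} if their supports are disjoint and there are distributions
$z^+,z^-$ in a common fiber with $\|z^\pm-g^\pm\|\le\tau$. Then
$g^\pm_*=g^\pm$ and $z^+_*=z^-_*$. By the triangle inequality, for at least one
of the signs,
\begin{equation}\label{pair}
\omega(g^\pm,\tau)\ge\|z^\pm_*-g^\pm_*\|\ge1/2 .
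\end{equation}

\subsection{Estimation Risk for Binary Interaction Models}

Let $\M_{d,k}$ be the model on $\{0,1\}^d$, with the counting measure, in which
$V$ consists of all polynomials of degree at most $k$. Its dimension is
$p=\sum_{j=1}^k\binom dj$. The case $k=2$ is the fully connected Ising model
with external fields.

\begin{theo}\label{ising}
Fix $k\ge2$ and $0<\alpha<1/2$. There are $c,C>0$ such that, for all large $d$,
\[
\exp(c\,p\log p)\le n(\M_{d,k},\alpha)\le\exp(C\,p\log p).
\]
The MLE attains the upper bound. The lower bound remains true if $g$ is known to
lie within total variation distance $\exp(-c\,p\log p)$ of the model.
\end{theo}
\begin{proof}
See Sections \ref{pfup} and \ref{pf2}.
\end{proof}

Since $\alpha$ may be close to $1/2$, this sample size is needed even to obtain
an estimate that has a small fixed overlap with the projection.

\subsection{Estimation Risk for Hierarchical Models}

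Let $\Delta$ be a family of subsets of $\{1,\dots,v\}$ that contains the
singletons and is closed under taking subsets. The hierarchical log-linear model
$\M_{\Delta,r}$ is defined on $\{1,\dots,r\}^v$, with the counting measure. Its
space $V$ is spanned by the functions of the subvectors $x_S$, $S\in\Delta$. The
family $\Delta$ is \emph{decomposable} if it consists of the cliques of a
chordal graph \cite{Lau}.

\begin{theo}\label{tables}
Fix $\Delta$ and $0<\alpha<1/8$. There are $c,C>0$ such that, for all large $r$,
\begin{align*}
cp&\le n(\M_{\Delta,r},\alpha)\le Cp&&\text{if $\Delta$ is decomposable,}\\
\exp(cr^2)&\le n(\M_{\Delta,r},\alpha)\le\exp(Cp)&&\text{otherwise.}
\end{align*}
The MLE attains the upper bounds.
\end{theo}
\begin{proof}
See Sections \ref{pfup} and \ref{pf3}.
\end{proof}

If $\Delta$ has only two-factor interactions and its graph contains a cycle,
then $p$ has order $r^2$, and the sample size is $\exp\{\Theta(p)\}$. This
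covers the three-way table with no three-factor interaction. For nondecomposable
models with interactions of higher order, the exact exponent is not determined
here.

\section{Criterion for Sample Size}\label{crit}

\subsection{False Acceptance by the $p-n$ Criterion}

Let $\Sigma(q)$ be the covariance matrix of $(\xi_1,\dots,\xi_p)$ under $q$. For
an exponential family, the first-order criterion of \cite{Sheena} accepts when
\[
\hat R=\frac1{2n}\mathrm{tr}\bigl(\Sigma(\hat g)^{-1}\Sigma(g_n)\bigr)
\le8\alpha^2 .
\]
One might hope that a difficult case always reveals itself, through
nonexistence of the MLE in $\M$, a large value of $\hat R$ or a poor fit. This
is not so.

\begin{theo}\label{false}
Fix $k\ge2$. There are $c,C>0$ and distributions $h=h^{(d)}$ on $\{0,1\}^d$ with
the following property. Fit $\M_{d,k}$ to $n$ observations from $h$, where
$\exp(Cd)\le n\le\exp(c\,p\log p)$. With probability tending to one as
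$d\to\infty$, uniformly in $n$,
\[
\hat g\in\M_{d,k},\qquad \hat R\le\frac{4p}{n},\qquad\|\hat g-g_n\|=o(1),
\qquad Er[\hat g\,|\,h_*]=\frac14+o(1).
\]
\end{theo}
\begin{proof}
See Section \ref{pf4}.
\end{proof}

The theorem does not contradict the expansion in \cite{Sheena}, where the true
distribution is fixed. It makes no assertion about the second-order correction
given there.

\subsection{A Valid Criterion}

A \emph{criterion} consists of an estimator $\tilde g$ and a decision, based on
the sample, whether to accept it. It is \emph{$(\alpha,\beta)$-valid} if
\[
P_g\bigl(\text{accept, and }Er[\tilde g\,|\,g_*]<1/2-\alpha\bigr)\le\beta
\quad\text{for every }g.
\]
Let $t_n$ be given by \eqref{tn} with $\varepsilon=\alpha/3$.
\begin{description}
\item[Replacement criterion] Accept the MLE if $\omega(g_n,t_n)\le5\alpha/3$.
\end{description}
In words, the fit must change little when observations of total weight $nt_n$
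are replaced arbitrarily.

\begin{coro}\label{valid}
Let $\M$ be an exponential family on a finite set, $0<\alpha<1/2$ and
$0<\beta<1/3$. The replacement criterion is $(\alpha,\beta)$-valid for every
$n$. Moreover, suppose that some $(\alpha/8,\beta)$-valid criterion based on
$n_0$ observations accepts with probability greater than $3\beta$ under $g$.
Then the replacement criterion accepts with probability at least $1-\beta$ under
$g$ whenever
\[
n\ge n_0\cdot\frac{3456\,L\{(p+1)\log(2n+1)+\log(8/\beta)\}}{\alpha^2\beta}.
\]
\end{coro}
\begin{proof}
Validity follows from \eqref{up1}. Suppose that $\|h-g\|\le\beta/n_0$ and
$\|h_*-g_*\|>\alpha/2$. Every estimate is farther than $\alpha/4$ from $g_*$ or
from $h_*$, and the laws of the two samples of size $n_0$ differ by at most
$\beta$. The other criterion would then accept with probability at most $3\beta$
under $g$. Hence $\omega(g,\beta/n_0)\le\alpha/2$. The condition on $n$ says
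that $3t_n\le\beta/n_0$, so \eqref{up2} gives
$\omega(g_n,t_n)\le\alpha+2\alpha/3$.
\end{proof}

This is a statistical guarantee. No efficient algorithm for evaluating $\omega$
is claimed, nor is the factor multiplying $n_0$ claimed to be the best possible.

\section{Model Reduction and Model Comparison}\label{comp}

Sheena conjectured that lowering $p$ need not lower the estimation risk. For
total variation risk, Theorem \ref{tables} confirms this in a strong form.
Consider an $r\times r\times r$ table and $n=r^4$. In the saturated model, with
$p=r^3-1$, the risk of the MLE is at most $1/(2\sqrt r)$ for every $g$. Deleting
the three-factor interaction lowers $p$ to $3r(r-1)$. For large $r$, it raises
the worst-case risk of every estimator above $1/5$.

It is also proposed in \cite{Sheena} to compare models by the cross entropy
$Ce(\M)=-\sum_xg(x)\log g_*(x)$. The same obstacle appears there.

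\begin{coro}\label{ce}
Fix $k\ge2$. There is $c>0$ such that, for $n\le\exp(c\,p\log p)$, every
estimator of $Ce(\M_{d,k})$ has worst-case mean absolute error at least
$\frac12\log2-o(1)$ as $d\to\infty$.
\end{coro}
\begin{proof}
See the end of Section \ref{pf4}.
\end{proof}

\section{Appendix}

\subsection{Proof of Theorem \ref{general}}\label{pf1}

Small relative changes of the probabilities never move the projection much.

\begin{lemm}\label{rel}
Let $0<\delta<1$. If $g\ge(1-\delta)h$ and $h\ge(1-\delta)g$, then
$\|g_*-h_*\|\le\delta+\sqrt{\delta L/2}$.
\end{lemm}
\begin{proof}
By symmetry, assume $H(g_*)\le H(h_*)$. Write $g=(1-\delta)h+\delta h'$ with a
distribution $h'$. Then $q=(1-\delta)h_*+\delta h'$ lies in $\F(g)$, and
$H(q)\ge(1-\delta)H(h_*)\ge H(g_*)-\delta L$. By \eqref{pyth} and Pinsker's
inequality, $\|q-g_*\|\le\sqrt{\delta L/2}$. Also $\|q-h_*\|\le\delta$.
\end{proof}

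A \emph{half-space} is a set $\{f>0\}$ with $f\in V$. Since $\X$ is finite, its
complement is a half-space too. For the rest of this subsection, put
$\delta=\varepsilon^2/(8L)$. As $L\ge\log2$, we have $\delta\le1/3$ and
$2\delta+\sqrt{\delta L}\le\varepsilon$.

\begin{lemm}\label{half}
Suppose that, for every half-space $A$,
\begin{equation}\label{near}
g'(A)\le g(A)+\delta\min\{g(A),1-g(A)\}+\tau .
\end{equation}
Then $\|g'_*-g_*\|\le\omega(g,2\tau)+\varepsilon$.
\end{lemm}
\begin{proof}
The claim is trivial if $\tau\ge1/2$. Otherwise, let $\mathcal K$ be the set of
distributions $h$ such that $\|h-a\|\le\tau$ for some distribution $a$ with
$(1-\delta)g\le a\le(1+\delta)g$. This set is convex and compact.

Fix $f\in V$ and a median of $f$ under $g$. Let $s=1$ where $f$ exceeds the
median and $s=-1$ where $f$ is below it. On the remaining points give $s$ a
value in $[-1,1]$ such that $E_gs=0$. For $a=(1+\delta s)g$ and $A=\{f>t\}$,
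\[
a(A)=g(A)+\delta\min\{g(A),1-g(A)\}.
\]
Remove mass $\tau$ from $a$, starting at the lowest values of $f$, and put it at
a maximizer of $f$. The resulting $h\in\mathcal K$ satisfies
$h(A)=\min\{1,a(A)+\tau\}\ge g'(A)$ for all $t<\max f$. Hence
$E_hf\ge E_{g'}f$. As $f$ was arbitrary, the separation theorem shows that
$\mathcal K$ meets $\F(g')$.

Take $h$ in this intersection, with its associated $a$. Put $w=g/a$ on the
support of $g$ and $w=1$ elsewhere, and let $Z=\sum wh$ and $b=wh/Z$. Then
\[
\sum|wh-g|\le\frac{2\tau}{1-\delta},\qquad
|Z-1|=\Bigl|\sum(w-1)(h-a)\Bigr|\le\frac{2\tau\delta}{1-\delta}.
\]
Thus $\|b-g\|\le\tau(1+\delta)/(1-\delta)\le2\tau$, and
$\|b_*-g_*\|\le\omega(g,2\tau)$. Both $w$ and $Z$ lie in
$[(1+\delta)^{-1},(1-\delta)^{-1}]$, so Lemma \ref{rel} applies to $b$ and $h$
with $2\delta$. It gives $\|b_*-h_*\|\le\varepsilon$. Finally, $h_*=g'_*$.
\end{proof}

The relative deviation inequalities of Vapnik and Chervonenkis (see
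\cite[Theorem 5.1]{BBL}), with Sauer's lemma, state the following for a class of
sets of VC dimension $p+1$, such as the half-spaces. With probability at least
$1-\beta$, every set $A$ of the class satisfies
\[
|g_n(A)-g(A)|\le u\sqrt{\max\{g_n(A),g(A)\}},\quad
u^2=\frac4n\Bigl\{(p+1)\log(2n+1)+\log\frac8\beta\Bigr\}.
\]
On this event $|\sqrt{g_n(A)}-\sqrt{g(A)}|\le u$, and so
\[
|g_n(A)-g(A)|\le2u\sqrt{g(A)}+u^2\le\delta g(A)+2u^2/\delta
=\delta g(A)+t_n/2 .
\]
Applying this to $A$ and to its complement gives \eqref{near} with $g'=g_n$ and
$\tau=t_n/2$. The same holds with $g$ and $g_n$ exchanged. Lemma \ref{half} now
yields \eqref{up1}. Any $h$ with $\|h-g_n\|\le t_n$ satisfies \eqref{near} with
$g'=h$ and $\tau=3t_n/2$, so that
$\|h_*-g_*\|\le\omega(g,3t_n)+\varepsilon$. The triangle inequality gives
\eqref{up2}.

For (b), let $\|h-g\|\le t$. The laws of the two samples have a common part of
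mass at least $1-nt$. Therefore
$E_g\|\tilde g-g_*\|+E_h\|\tilde g-h_*\|\ge(1-nt)\|g_*-h_*\|$. \qed

\subsection{Proof of the Upper Bounds in Theorems \ref{ising} and
\ref{tables}}\label{pfup}

Let the rows of an integer matrix $A$ form a basis of $V$, and let $\kappa$ be
the largest absolute value of its maximal minors. For positive $g$ we have
$g_*=\mu\exp(A^{\top}\theta)$ and $Ag_*=Ag$. Differentiation gives
\[
dg_*=WA^{\top}(AWA^{\top})^{-1}A\,dg,\qquad W=\mathrm{diag}(g_*).
\]
By the Cauchy--Binet formula (see \cite{BT}), $WA^{\top}(AWA^{\top})^{-1}$ is a
convex combination of the matrices $A_B^{-1}$, padded with zero rows, where
$A_B$ runs over the nonsingular maximal square submatrices. By Cramer's rule,
the entries of $A_B^{-1}A$ are at most $\kappa$ in absolute value. Integration
along a segment and continuity give $\|g_*-h_*\|\le(p+1)\kappa\|g-h\|$ for all
$g,h$. Since $E\|g_n-g\|\le\frac12\sqrt{N/n}$,
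\[
E\|\hat g-g_*\|\le\tfrac12(p+1)\kappa\sqrt{N/n}.
\]
For $\M_{d,k}$, take the monomials as rows. Hadamard's inequality gives
$\kappa\le(p+1)^{(p+1)/2}$. For $\M_{\Delta,r}$, choose a basis among the
indicators of marginal cells. Each column then has at most $|\Delta|$ ones, and
$\kappa\le|\Delta|^{(p+1)/2}$. The two exponential upper bounds follow.

If $\Delta$ is decomposable, order its maximal cliques $C_j$, at most $v$ in
number, with the running intersection property and separators $S_j$. Then
$g_*(x)=\prod_jg(x_{C_j\setminus S_j}\mid x_{S_j})$ \cite{Lau}. Replacing one
factor at a time gives
\[
\|g_*-h_*\|\le\sum_j\bigl(\|g_{C_j}-h_{C_j}\|+\|g_{S_j}-h_{S_j}\|\bigr)
\le2\sum_j\|g_{C_j}-h_{C_j}\|,
\]
where subscripts denote marginals. Each marginal has at most $p+1$ cells. Hence
$E\|\hat g-g_*\|\le v\sqrt{(p+1)/n}$. \qed

\subsection{Proof of the Lower Bound in Theorem \ref{ising}}\label{pf2}

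Constants may depend on $k$. Write $[m]=\{1,\dots,m\}$.

\paragraph{Step 1: An unbalanced relation among rank-one tensors.}
Alon and Vu \cite{AV} proved that the largest absolute value of an entry in the
inverse of a nonsingular $0/1$ matrix of order $b$ is $b^{(1/2+o(1))b}$. Take an
extremal matrix of order $b-1$, append a suitable unit column and reorder the
columns. For large $b$, the rows are linearly independent vectors
$\rho_1,\dots,\rho_{b-1}\in\{0,1\}^b$ whose orthogonal complement is spanned by
a vector $\eta$ with
\[
\eta_1=1,\qquad|\eta_2|=\Lambda\ge b^{b/3}.
\]

Put $m=b^2$. In $(\R^m)^{\otimes k}$, split the last index into two indices in
$[b]$. The unit tensors are then $e_{u,a}$, with $u\in U=[m]^{k-1}\times[b]$ and
$a\in[b]$. List the $M=m^k/b$ elements of $U$ as $u^1,\dots,u^M$ in reflected
lexicographic order, so that consecutive elements differ in one coordinate. For
odd $s$, let $\rho_j^s=\rho_j$ and $o_s=2$. For even $s$, let $\rho_j^s$ be
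$\rho_j$ with its first two entries exchanged, and let $o_s=1$. Define
\begin{align*}
Y_{s,j}&=\sum_a\rho_j^s(a)e_{u^s,a}\quad(j<b),&
Y_{s,b}&=e_{u^s,o_s}+e_{u^{s+1},o_s}\quad(s<M),\\
Y_{M,b}&=e_{u^1,1},& Y_0&=e_{u^M,o_M}.
\end{align*}
The indices $\ell\in\Omega=([M]\times[b])\cup\{0\}$ are called labels. Each of
these tensors has the form $Y_\ell=y^1(\ell)\otimes\dots\otimes y^k(\ell)$ with
nonzero vectors $y^t(\ell)\in\{0,1\}^m$.

Consider a tensor $Q$ orthogonal to all $Y_{s,j}$ other than $Y_{M,b}$. The
conditions with $j<b$ say that $Q_{u^s,\cdot}$ is a multiple of $\eta$, with the
first two entries exchanged if $s$ is even. The others say that
$Q_{u^{s+1},o_s}=-Q_{u^s,o_s}$. Thus $Q_{u^1,1}$ is free, it determines $Q$, and
$|Q_{u^M,o_M}|=\Lambda^M|Q_{u^1,1}|$. It follows that the $m^k$ tensors
$Y_\ell$, $\ell\ne0$, form a basis. There is therefore a relation
\begin{equation}\label{relation}
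\sum_{\ell\in\Omega}w(\ell)Y_\ell=0,\qquad w(0)=1,
\end{equation}
and pairing it with $Q$ shows that $|w(M,b)|=\Lambda^M$. Consequently,
\begin{equation}\label{tau}
\tau:=\Bigl(\sum_\ell|w(\ell)|\Bigr)^{-1}\le\Lambda^{-M}
\le\exp\bigl(-\tfrac16m^k\log m\bigr).
\end{equation}

\paragraph{Step 2: A face that carries the relation.}
Give each label a binary code of length $O(\log m)$. A circuit with $O(m)$ AND
and NOT gates computes the following bits from the code:
\begin{itemize}
\item whether the code is valid, and whether $\ell=0$;
\item all entries $y^t_i(\ell)$;
\item for $\ell=(s,j)$, the indicators of the $m$ possible values of each of
$u^s_1,\dots,u^s_{k-1}$ and $(u^s_k,j)$. These are all zero if $\ell=0$.
\end{itemize}
Indeed, the digits of $u^s$ and $u^{s+1}$ take a number of gates polynomial in
$\log m$. Decoding a binary number into $m$ indicators takes $O(m)$ gates.
Looking up $\rho^s_j$, and placing a vector of length $b$ in the selected
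blocks, take $O(b^2)$ gates.

Use one spin for each input and each gate, and further spins
$x^t_{i,+},x^t_{i,-}$ for $t\in[k]$ and $i\in[m]$. Take $b$ of order $\sqrt d$,
small enough that at most $d$ spins are used. Let $\psi$ be the sum of the
following nonnegative integer-valued polynomials of degree at most two:
\begin{itemize}
\item $xx'-2xx''-2x'x''+3x''$ for each gate $x''=x\wedge x'$, and $(x+x'-1)^2$
for each gate $x'=\neg x$;
\item one minus the validity bit, and each unused spin;
\item $(x^t_{i,+}+x^t_{i,-}-y^t_i)^2$ for all $t,i$, and
$(\sum_ix^t_{i,+})(\sum_ix^t_{i,-})$ for all $t$.
\end{itemize}
Then $\psi=O(d^2)$. The face $G=\{\psi=0\}$ is in bijection with the pairs
$(\ell,\sigma)\in\Omega\times\{\pm1\}^k$. On this face the circuit spins depend
only on $\ell$, and $x^t_{i,\pm}=y^t_i(\ell)(1\pm\sigma_t)/2$.

Put $\chi=\sigma_1\cdots\sigma_k$. Let $z=w(\ell)\chi$ on $G$ and $z=0$
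elsewhere. We claim that $z$ is orthogonal to $V$. If, for some $t$, a monomial
contains none of the spins $x^t_{i,\pm}$, it does not depend on $\sigma_t$ and
is orthogonal to $z$. Any other monomial of degree at most $k$ has the form
$\prod_tx^t_{i_t,\pm}$. Up to sign, its inner product with $z$ is an entry of
the tensor in \eqref{relation}, which proves the claim. Hence the positive and
negative parts of $z$, normalized to distributions $z^+$ and $z^-$, lie in a
common fiber.

\paragraph{Step 3: A $\tau$-pair.}
The set $G'=G\cap\{\ell\ne0\}$ is the zero set of $\psi'$, the sum of $\psi$ and
the bit for $\ell=0$. Let $q$ be a distribution on this face. The indicator of
each label is a product of $k$ circuit spins, so the moments of $q$ determine
the law of $\ell$. They also determine
\[
E_q\Bigl[\bigotimes_t(x^t_{\cdot,+}-x^t_{\cdot,-})\Bigr]
=\sum_{\ell\ne0}E_q[\chi1_\ell]\,Y_\ell ,
\]
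and hence, by linear independence, every $E_q[\chi1_\ell]$.

Let $F^\pm=G'\cap\{\chi=\pm\,\mathrm{sgn}\,w(\ell)\}$, with $\mathrm{sgn}\,0=1$.
For a law $\pi$ on the nonzero labels, let $[\pi]^\pm$ be the distribution on
$F^\pm$ with label law $\pi$ and with $\sigma$ uniform on its admissible values.
By the preceding paragraph, every member of the fiber of $[\pi]^\pm$ has label
law $\pi$ and is supported on $F^\pm$. Thus $[\pi]^\pm$ maximizes the entropy on
its fiber, and
\begin{equation}\label{closure}
[\pi]^\pm\in\bar\M_{d,k}\quad\text{for every }\pi .
\end{equation}
From now on let $\pi$ be proportional to $|w|$ on the nonzero labels, and let
$g^\pm=[\pi]^\pm$. Then $z^\pm=(1-\tau)g^\pm+\tau\nu^\pm$, where $\nu^\pm$ are
distributions on $G\cap\{\ell=0\}$. So $g^+,g^-$ form a $\tau$-pair, and
\eqref{tau} gives $\tau\le\exp(-c\,p\log p)$.

\paragraph{Step 4: Arbitrary accuracy.}
Fix an integer $J$ with $1-3/J>2\alpha$, and put $K=4J^2$. Divide the spins into
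$J$ groups of $K$ blocks, each block having $\lfloor d/(JK)\rfloor$ spins, and
set the remaining spins to zero. Apply Steps 1--3 to one block. By \eqref{pair},
there are $g=g_*$ and $h$ on the block, and a set $A$, such that
$h_*(A)-g_*(A)\ge1/2$ and $\|g-h\|\le\tau\le\exp(-c'p\log p)$.

Let $h_j$ be the product distribution with factors $h$ in group $j$ and $g$ in
the other groups. The projection of a product is the product of the projections:
the latter has the right moments, and entropy is subadditive. Let $A_j$ be the
event that group $j$ is the only group in which the fraction of blocks falling
in $A$ exceeds $\{g_*(A)+h_*(A)\}/2$. These events are disjoint, and Chebyshev's
inequality gives $(h_j)_*(A_j)\ge1-4J/K=1-1/J$. Hence every distribution $q$
satisfies
\[
\frac1J\sum_j\|q-(h_j)_*\|\ge1-\frac2J .
\]
Each $h_j$ is within $K\tau$ of the product of copies of $g$, which lies in
$\bar\M_{d,k}$. The average risk of any estimator over $h_1,\dots,h_J$ is
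therefore at least $1-2/J-nK\tau$. This exceeds $2\alpha$ for
$n\le1/(JK\tau)$. \qed

\subsection{Proof of the Lower Bounds in Theorem \ref{tables}}\label{pf3}

Suppose first that $\Delta$ is decomposable. Fixing the variables outside a
largest clique gives a face on which the model is saturated. This face contains
$K\ge cp$ disjoint pairs of cells. Put mass $1/K$ on a randomly chosen member of
each pair, independently. Each unobserved pair contributes at least $1/(2K)$ to
the Bayes risk. The risk is thus at least $(1-n/K)/2$, which forces $n>K/2$.

For a nondecomposable $\Delta$, it suffices to find a $\tau$-pair with
$\tau\le\exp(-cr^2)$. By \eqref{pair} and Theorem \ref{general}(b), the minimax
risk is then at least $(1-n\tau)/4$. Steps 1 and 2 treat three variables with
all two-factor interactions.

\paragraph{Step 1: A long path of small tables.}
Let $R=\lfloor r/12\rfloor$. Write a level of each variable as a pair consisting
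of a position and a mark in $[6]$. The positions of the three variables are
$i\in[R]$, $j\in[R]$ and $l\in[2R]$. Exclude the remaining levels by passing to
a face. The function $(l-i-j)(l-i-j+1)$ is nonnegative and belongs to $V$. Its
zeros are the positions
\[
A_{ij}=(i,j,i+j-1),\qquad B_{ij}=(i,j,i+j),
\]
which are called sites. Two given coordinates occur together at no more than two
sites. Call two sites adjacent if they share two coordinates. The adjacent sites
are the consecutive members of each line $A_{1j},B_{1j},\dots,A_{Rj},B_{Rj}$,
and the pairs $B_{ij},A_{i,j+1}$.

According as $j\equiv1,2,3,0\pmod4$, keep the whole of line $j$, its last two
sites, all but its first and last sites, or its first two sites. The kept sites
induce a path. A discarded site has at most one kept neighbor in its line, so
one of its coordinate pairs occurs at no kept site. Forbidding a cell of a
two-way margin amounts to passing to a face. Hence the cells over the path form
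a face.

A vector on this face consists of one $6\times6\times6$ array for each site. Call
the pair of variables whose positions are shared by two consecutive sites a
\emph{link}. Reverse the sign of every second array. The vector is then
orthogonal to $V$ if and only if the two margins on each link agree and all
other two-way margins of the arrays vanish. At an interior site, the two links
have one variable in common, the \emph{pivot}.

\paragraph{Step 2: Doubling along the path.}
A \emph{signal of strength $t$} is a margin
$t(e_a-e_{a'})(e_b-e_{b'})^{\top}$ with specified marks $a\ne a'$ and $b\ne b'$.
By forbidding further pairs of levels, the following parts are built.

\emph{Start.} At the first site, allow only mark $1$ for the variable outside
the link, and allow it to occur only with marks $1,2$ of the other variables.
The conditions on the margins leave exactly the signals
$t(e_1-e_2)(e_1-e_2)^{\top}$, $t\in\R$.

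\emph{Copy.} At an interior site, require the two variables other than the pivot
to have equal marks. The incoming margin determines the array. A signal
satisfies the remaining condition and is passed on unchanged.

\emph{Doubler.} Take two consecutive sites with the same pivot, with marks
$(a,b,c)$ and $(a,c,b')$. The incoming, middle and outgoing links are $(a,b)$,
$(a,c)$ and $(a,b')$. Name the marks so that the incoming signal is
$t(e_1-e_2)(e_1-e_2)^{\top}$. Let $c$ index the six arcs of the two routes
\[
1\to3\to4\to2,\qquad2\to3\to4\to1 .
\]
Require that $a$ be an endpoint of arc $c$, and that $b\in\{1,2\}$ be the number
of its route. Require $b'=1$ for the two arcs $3\to4$, and $b'=2$ for the
others. Since the $(b,c)$ margin vanishes, the entries of the first array over
an arc $x\to y$ form a vector $t_c(e_x-e_y)$. The incoming margin forces $t_c=t$
for all six arcs. The second array is determined by the middle margin, and its
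$(c,b')$ margin vanishes. The outgoing margin is
$2t(e_3-e_4)(e_1-e_2)^{\top}$, a signal of strength $2t$.

\emph{End.} At the last site, allow only mark $1$ for the variable outside the
link. The array equals the incoming signal, and its other margins vanish.

Inside a line the pivot is always the second variable. Thus each odd line holds
$R-2$ doublers, and there are $s\ge R(R-2)/2$ doublers in all. Put copies at the
other interior sites. On the resulting face, the vectors orthogonal to $V$ are
exactly the multiples of one vector $z$. It has entries $z(x_+)=1$ and
$z(x_-)=-1$ at the first site, and entries $\pm2^s$ at the last.

Let $z^\pm$ be its normalized positive and negative parts, and let $g^\pm$ be
$z^\pm$ conditioned on $x\ne x_\pm$. Then $\|g^\pm-z^\pm\|\le2^{-s}$. Both $g^+$
and $g^-$ vanish at $x_+$ and at $x_-$, so $g^\pm+tz\ge0$ only for $t=0$. Their
fibers are therefore single points. In particular, they belong to the closure of
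the model and form a $2^{-s}$-pair.

\paragraph{Step 3: Other models.}
If $\Delta$ is not decomposable, either its graph has a chordless cycle of
length $m\ge4$, or there is a set of $m\ge3$ variables that is not in $\Delta$
although all its proper subsets are. Fixing all other variables gives a face
carrying the model induced on these $m$ variables.

For a cycle, numbered in order, the face $x_3=\dots=x_m$ carries the model of
Steps 1 and 2. In the other case use induction on $m$, starting at $m=3$. Given
$g^\pm,z^\pm$ on $m$ variables, define on $m+1$ variables
\[
\check g^\pm=\tfrac12(g^\pm\otimes\delta_1+g^\mp\otimes\delta_2),\qquad
\check z^\pm=\tfrac12(z^\pm\otimes\delta_1+z^\mp\otimes\delta_2),
\]
where $\delta_1,\delta_2$ are point masses. All $m$-way margins of $\check z^+$
and $\check z^-$ agree. The supports of $\check g^+$ and $\check g^-$ are
disjoint, and $\|\check g^\pm-\check z^\pm\|\le2^{-s}$. For a member of
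$\F(\check g^\pm)$, the two conditional laws given the last variable lie in
$\F(g^\pm)$ and $\F(g^\mp)$. Hence these fibers are again single points. \qed

\subsection{Proof of Theorem \ref{false} and Corollary \ref{ce}}\label{pf4}

The notation is that of Steps 1--3 in Section \ref{pf2}, applied to all $d$
spins, and $d$ is large. We use the standard bound
$|H(q)-H(q')|\le t\log N-t\log t-(1-t)\log(1-t)$, where $t=\|q-q'\|$. It shows
that a change of $O(d^{-2})$ in total variation changes the entropy by $o(1)$.

\paragraph{Step 1: Leaving the boundary.}
Mix $\pi$ with the uniform law on the nonzero labels, giving the latter weight
$d^{-2}$, and call the result $\pi'$. By \eqref{closure}, $P_0=[\pi']^+$ lies in
$\bar\M_{d,k}$. Choose $P_1\in\M_{d,k}$ with $|P_1-P_0|\le4^{-d}$ at every
point. The polyhedron
\[
\{f\in V\mid f=\log P_1\text{ on }F^+,\ f\le-d\log4\text{ outside }F^+\}
\]
contains $\log P_1$ and contains no line, so it has a vertex $f$. The
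constraints active at a vertex determine it. Thus no nonzero member of $V$
vanishes on $S=F^+\cup\{f=-d\log4\}$. The distribution $P\in\M_{d,k}$
proportional to $e^f$ satisfies
\[
\|P-P_0\|=O(2^{-d}),\qquad P\ge4^{-d}/2\ \text{ on }S.
\]

\paragraph{Step 2: Removing light points.}
For nonnegative vectors, let $I(a,q)=\sum_x\{a\log(a/q)-a+q\}\ge0$. Put
$\lambda=32^{-d}$, and minimize
\[
I(P1_T,q)+P(T^c)+\lambda|T|
\]
over the sets $T\subset\X$ and the nonnegative multiples $q$ of members of
$\bar\M_{d,k}$. The choice $(\X,P)$ has value $16^{-d}$. At a minimum,
therefore, $P(T^c)\le16^{-d}$ and $S\subset T$. Moreover $q=P(T)g_*$, where
$g=P(\cdot\mid T)$. Deleting a point $x$ from $T$ while keeping $q$ cannot lower
the value, so
\[
P(x)\{2-\log(P(x)/q(x))\}\ge\lambda,\qquad x\in T.
\]
Since $q\le1$ and $y(2-\log y)\le2\sqrt y$, it follows that
\begin{equation}\label{dom}
\lambda^2/4\le g\le e^2g_*\quad\text{on }T.
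\end{equation}
Also $\|g-P_0\|=O(2^{-d})$ and $D[g\,|\,g_*]\le D[g\,|\,P]=O(16^{-d})$. Hence
both $g$ and $g_*$ are within $O(d^{-2})$ of $g^+$.

\paragraph{Step 3: The true distribution and its projection.}
Let $h=(1-\tau)g+\tau\nu^+$. The uniform part of $\pi'$ gives every point of
$F^+$ mass at least $cd^{-k-2}$. Therefore $g\ge g^+/2$, and $h\ge z^+/2$. It
follows that $h+(z^--z^+)/2$ is a distribution in $\F(h)$. It is within
$O(d^{-2})$ of $\bar g=(g^++g^-)/2$, under which the label has law $\pi$ and the
signs are uniform and independent of it. Consequently,
\begin{equation}\label{gain}
H(h_*)\ge H(\bar g)-o(1),\qquad H(\bar g)=H(\pi)+k\log2=H(g^+)+\log2 .
\end{equation}

On the other hand, $E_{h_*}\psi'=E_h\psi'=O(d^22^{-d})$, and this bounds the
mass of $h_*$ outside $G'$. Let $q'=h_*(\cdot\mid G')$, with label law $\pi''$.
The $m^k$ monomials that indicate the labels take values in $\{0,1\}$ and have
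the same means under $h_*$ and $h$. Hence $\|\pi''-\pi\|=O(d^{-2})$. By
\eqref{gain},
\[
D[q'\,|\,\pi''\otimes\mathrm{uniform}]=H(\pi'')+k\log2-H(q')=o(1).
\]
Pinsker's inequality gives $\|h_*-\bar g\|=o(1)$. Since $\|\bar g-g^+\|=1/2$,
\begin{equation}\label{far}
\|h_*-g_*\|=\tfrac12+o(1).
\end{equation}

\paragraph{Step 4: The sample.}
Let $2^{72d}\le n\le\tau^{-1/2}$. A sample from $h$ can be coupled to a sample
from $g$ so that they agree with probability at least $1-\sqrt\tau$. Put
$\delta=\lambda^6$. By \eqref{dom} and Chebyshev's inequality, the sample from
$g$ satisfies $|g_n-g|\le\delta g/2$ at every point, except with probability at
most $16\cdot2^d/(n\lambda^{14})=o(1)$. On this event, Lemma \ref{rel} gives
\[
\|\hat g-g_*\|=O(\lambda^3\sqrt d)=o(\lambda^2).
\]
Hence $\|\hat g-g_n\|=o(1)$, and \eqref{far} gives
$Er[\hat g\,|\,h_*]=1/4+o(1)$. By \eqref{dom} and $e^2<8$, we also have
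$g_n\le8\hat g$. The support of $\hat g$ is thus a face containing $S$. The only
such face is $\X$, so $\hat g\in\M_{d,k}$. Finally, $g_n$ and $\hat g$ have the
same means, so $8\Sigma(\hat g)-\Sigma(g_n)$ is positive semidefinite and
$\hat R\le4p/n$. This proves Theorem \ref{false}.

For Corollary \ref{ce}, note that by \eqref{pyth} the cross entropies under $g$
and $h$ are $H(g_*)$ and $H(h_*)$. By Step 2 and \eqref{gain}, they differ by at
least $\log2-o(1)$. For $n\le\tau^{-1/2}$, the laws of the two samples differ by
$o(1)$. The two-point argument used for Theorem \ref{general}(b) completes the
proof. \qed

\end{document}
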